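# Wide Deep Perceptrons with Small Weight Decay: Generic Failure of Shadowing and of Stability Under Numerics

Claude

*Autonomous unpublished manuscript*

**Abstract** The learning process of a perceptron is studied with genericity understood in the space of training data. The network has at least two hidden layers, a linear scalar output, no biases except a constant input, and an activation such as tanh, GELU or SiLU. It is trained on the square loss with weight decay $\lambda$. There are $d\ge2$ inputs and more than $d$ examples. Let the data lie outside a proper algebraic set, let $\lambda>0$ be small, and let the hidden widths be at least $K/\lambda$ (tanh) or $K/\lambda^2$ (GELU, SiLU), where $K$ depends on the data and the depth. We show that the gradient flow then has neither the shadowing nor the inverse shadowing property. The same holds for every explicit Runge–Kutta method with a small step, including gradient descent. For each small step, some numerical runs depart from every exact trajectory by an amount independent of the step. For all but countably many small steps, no iterate of the method is topologically conjugate to a time-$T$ map of the flow.

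**Keywords** Perceptron learning process · Weight decay · Saddle connection · Shadowing · Topological conjugacy · Runge–Kutta methods

**Mathematics Subject Classification** Primary 37C15 · 37C50 · 68T07 · Secondary 34E15 · 37C29 · 65L06

## 1 Introduction

Gradient flow is the usual model of the training of a neural network, so it matters whether the model and the algorithm have the same dynamics. For Morse–Smale gradient-like flows they do (Garay 1994; Li 1997, 1999). Bielecki and Ombach (2011) concluded from this that perceptron learning is generically stable under numerics and robust, the latter meaning both shadowing and inverse shadowing.

Their genericity refers to the space of all gradient fields. The user of a perceptron cannot move freely in that space, and chooses only the data, the architecture and a few constants. Later work does not decide what happens for these choices. Orvieto and Lucchi (2019) proved shadowing for strongly convex objectives and near a single hyperbolic saddle. Bottman et al. (2023) studied whether regularization makes the loss a Morse function, which leaves transversality untouched.

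The main result of this paper, Theorem 3.2, shows that the conclusion is reversed when genericity refers to the data. Consider a perceptron with two or more sufficiently wide hidden layers, small weight decay, a constant input and a smooth activation of the kind listed above. For almost every training set with more examples than inputs, its learning process is not robust. Apart from countably many small step sizes, it is not stable under numerics either. The cause is a saddle connection between two nondegenerate critical points, which no small change of the data removes.

Several ingredients are known.

- Invariant subspaces can make nontransversal connections persistent (Field 1980; Guckenheimer and Holmes 1988), and a change in the number of unstable directions obstructs shadowing (Dawson et al. 1994).
- An eigenvalue ratio at a saddle connection is a conjugacy invariant (Palis 1978), and such moduli can be read from time averages (Takens 1994). Section 2 adapts these ideas to discretizations.
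- Critical points with equal or vanishing neurons go back to Fukumizu and Amari (2000). For the corresponding invariant subspaces see Zhang et al. (2025). Their transverse stability appears in Wu et al. (2019) and in Theorem 35 of the preprint arXiv:2612.44264.
- We use the balance laws of linear networks (Saxe et al. 2014; Du et al. 2018). Their nonlinear defect, and the escape from the origin, were studied by Rawal and DeWeese (2026).

What is new is the proof, in Sect. 3, that such a connection exists for almost all data. A wide network contains subnetworks of every smaller width. We tune the width of one of them to the weight decay so that a transverse direction changes its stability along the connection.

## 2 Mathematical Foundations

Let $E:\mathbb R^N\to\mathbb R$ be a smooth function with compact sublevel sets, and let $\phi_t$, $t\ge0$, be the semiflow of $\dot x=-\nabla E(x)$. Let $\psi_h$ be one step of an explicit Runge–Kutta method of order at least one, with stability polynomial $R(s)=1+s+\cdots$.

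We use the following standard facts (see Stuart and Humphries 1996).

- The map $\psi_h$ preserves every linear subspace to which $\nabla E$ is tangent.
- It fixes the critical points, and $D\psi_h=R(-h\nabla^2E)$ at them.
- On a given sublevel set, $E\circ\psi_h\le E-\frac h2|\nabla E|^2$ for small $h$.
- On compact sets, $\psi_h^m\to\phi_T$ in $C^1$ as $h\to0$ and $mh\to T$.

### 2.1 Reversing Connections

Let $\nabla E$ be tangent to linear subspaces $V$ and $U'$, and put $U=U'\cap V$. Denote by $\pi$ the orthogonal projection onto $V^\perp$. At $x\in V$ the Hessian preserves $V$, and hence $V^\perp$. Let $B(x)$ be its restriction to $V^\perp$.

**Definition 2.1** A trajectory $\gamma\subset U$ from a nondegenerate critical point $p$ to a nondegenerate critical point $q$ is a *reversing connection* if the following hold.

- **(C1)** The point $p$ has Morse index one for $E|_{U'}$, and $q$ is a local minimum of $E|_U$.
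- **(C2)** The least eigenvalues of $B(p)$ and $B(q)$ are simple and equal $\mu>0$ and $-\nu<0$, respectively. Their eigenlines are denoted by $\ell_p$ and $\ell_q$, and $\ell_p\subset\pi U'$.
- **(C3)** The equation $\dot\xi=-B(\gamma(t))\xi$ has a solution whose line tends to $\ell_p$ as $t\to-\infty$ and to $\ell_q$ as $t\to\infty$.

In Sects. 2.1–2.3 such a connection is fixed, together with a set $M=\{E\le E_0\}$, where $E_0>E(p)$.

Every smooth map $g$ preserving $V$ satisfies

$$\pi g(x)=A_g(x)\,\pi x,\qquad A_g(x)=\int_0^1\pi Dg(x-\pi x+s\pi x)\big|_{V^\perp}\,ds. \tag{1}$$

For $g=\phi_T$ the norms of the symmetric maps $A_g(p)$ and $A_g(q)$ are $e^{-T\mu}$ and $e^{T\nu}$. For $g=\psi_h^m$ with small $h$ they are $R(-h\mu)^m$ and $R(h\nu)^m$. In both cases they are attained on $\ell_p$ and $\ell_q$. Put

$$\vartheta(h)=\frac{\log R(-h\mu)}{\log R(-h\mu)-\log R(h\nu)},\qquad \vartheta(0)=\frac{\mu}{\mu+\nu}.$$

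This function is analytic near $0$, and it is not constant. Otherwise differentiation would give the identity of rational functions $(R'/R)(-h\mu)=(R'/R)(h\nu)$, whose sides have opposite signs for large $h$.

Consider a sequence of orbit segments whose lengths tend to infinity. We say that it has *share* $\vartheta$ if, for any disjoint neighborhoods of $p$ and $q$, the fractions of time spent in them tend to $1-\vartheta$ and $\vartheta$.

**Lemma 2.2** *There are $T_0,h_0,\delta,\varepsilon>0$ with the following property. Let $0<h<h_0$ and $m=\lceil T_0/h\rceil$. Put $\vartheta_g=\vartheta(h)$ for $g=\psi_h^m$ and $\vartheta_g=\vartheta(0)$ for $g=\phi_{mh}$.*

*Each of these two maps $g$ has an orbit in $U$ going from $p$ to $q$. It also has a sequence of orbit segments of share $\vartheta_g$, lying in a compact subset of $\operatorname{int}M$ and ending in $\{|\pi x|\ge\delta\}$. If $g'$ is either of the two maps, every sequence of $g'$-orbit segments termwise $2\varepsilon$-close to these has share $\vartheta_{g'}$.*

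*Proof* By (C3) there is a continuous invariant line field $\ell(x)\subset V^\perp$ over $\bar\gamma=\gamma\cup\{p,q\}$. The lines $\ell_p,\ell_q$ are hyperbolic sinks of the projective flows of $-B(p),-B(q)$. The trajectory $\gamma$ spends a finite time outside any neighborhoods of $p$ and $q$. Hence, for large $T_0$, the projective map induced by $A_{\phi_{T_0}}(x)$ has derivative of norm at most $1/4$ at $\ell(x)$, for all $x\in\bar\gamma$.

Extend $\ell$ continuously, and let $\mathcal C(x)$ be the set of lines within distance $\eta$ of $\ell(x)$. Choose $\eta$, then a compact neighborhood $\mathcal N\subset\operatorname{int}M$ of $\bar\gamma$ with no other critical points, and then $h_0$, so that:

- $A_g(x)$ maps $\mathcal C(x)$ into $\mathcal C(g(x))$ with Lipschitz constant $1/2$ whenever $x,g(x)\in\mathcal N$;
- for $x$ near $q$, it expands the vectors of $\mathcal C(x)$ by a fixed factor greater than one.

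Call an orbit segment $x_0,\dots,x_I$ *admissible* if it lies in $\mathcal N$ and $\pi x_0$ spans a line of $\mathcal C(x_0)$. Fix $g$. As $E$ decreases along orbits, only boundedly many points of an admissible segment lie outside given small neighborhoods of $p$ and $q$. The remaining points form boundedly many stretches near $p$ or near $q$. On each stretch the line of $\pi x_i$ approaches a correspondingly small neighborhood of $\ell_p$ or $\ell_q$ at a geometric rate. Let $I_p,I_q$ count the points near $p,q$. Then (1) gives, uniformly over admissible segments,

$$\log\frac{|\pi x_I|}{|\pi x_0|}=I_p\log\|A_g(p)\|+I_q\log\|A_g(q)\|+o(I). \tag{2}$$

Thus admissible segments with lengths tending to infinity have share $\vartheta_g$, provided $|\pi x_0|$ and $|\pi x_I|$ are bounded away from zero.

It remains to construct such segments. By (C1), the unstable manifold of $p$ for $g|_{U'}$ is a curve in $U$. Since $q$ is a hyperbolic sink in $U$, for small $h_0$ one branch $\gamma_g$ of this curve is uniformly close to $\gamma$ and ends at $q$.

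The local stable manifold of $p$ in $U'$ is a graph, of size uniform in $g$, over the orthogonal complement of the unstable direction. That direction lies in $V$, and $\ell_p\subset\pi U'$. So for small $\delta$ the graph contains a point $u=p+O(\delta)$ with $\pi u\in\ell_p$ and $|\pi u|=\delta$.

Let $x_0\in U'$ tend to $u$ from the side of $\gamma_g$. Its orbit stays near $p$ arbitrarily long, follows $\gamma_g$, and comes arbitrarily close to $q$. There $|\pi x_i|$ grows geometrically, and we stop when it first reaches $\delta$.

To see that the orbit is still near $q$ at that time, write $x_i-q=\zeta_i+\zeta_i'$ with $\zeta_i\in U$ and $\zeta_i'\in U'\cap U^\perp$. Near $q$ we have

$$|\zeta_i'|\le \mathrm{const}\,|\pi x_i|,\qquad |\zeta_{i+1}|\le\varkappa|\zeta_i|+\mathrm{const}\,|\zeta_i'|,\qquad \varkappa<1.$$

The last stretch therefore stays within $O(\delta)$ of $q$.

For small $\delta$ and $h_0$ these segments are admissible, with margins independent of $g$. If $\varepsilon$ is small, every orbit segment $2\varepsilon$-close to one of them is admissible as well and has $|\pi x|\ge\delta/2$ at both ends. Now apply (2). $\square$

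### 2.2 Topological Conjugacy

Conjugacy is a global notion, so we allow arbitrary changes outside $M$. An *extension* of $\phi$ is a continuous semiflow $\Phi$ that agrees with $\phi$ on $M$ and is defined on a separable metric space containing a neighborhood of $M$ as an open subset. Extensions $\Psi_h$ of $\psi_h$ are defined in the same way. This covers the systems on $\mathbb R^N$ themselves. It also covers the compactification of Bielecki and Ombach (2011), when the unmodified ball is large enough.

**Theorem 2.3** *If $E$ has a reversing connection, there are $\varepsilon,h_0>0$ for which the following hold.*

1. *For every $h\in(0,h_0)$ there is a nonempty open set of points $x$ such that*
$$\sup_{i\ge0}|\psi_h^i(x)-\phi_{ih}(x')|>\varepsilon\quad\text{for all }x'\in\mathbb R^N.$$
*The same is true with the two systems interchanged.*
2. *Fix extensions $\Phi$ and $\Psi_h$. For all but countably many $h\in(0,h_0)$, no iterate $\Psi_h^m$, $m\ge1$, is topologically conjugate to any $\Phi_T$, $T>0$.*
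3. *For each $h'\in(0,h_0)$, there are only countably many $h\in(0,h_0)$ such that an iterate of $\Psi_h$ is topologically conjugate to an iterate of $\Psi_{h'}$.*

*Proof* Decrease $h_0$ so that $\vartheta$ is analytic on $(-h_0,h_0)$ and $\vartheta(h)\ne\vartheta(0)$ on $(0,h_0)$. Decrease $\varepsilon$ so that $4\varepsilon<|p-q|$. Two termwise $2\varepsilon$-close sequences of segments then cannot have different shares. By Lemma 2.2, a sufficiently long segment of either system is not $2\varepsilon$-traced by the other. Segments with nearby initial points are not $\varepsilon$-traced, which proves 1.

Let $F$ be a map or a semiflow with fixed points $p\ne q$, and let $O$ be an open set. Denote by $\Delta_F(p,q,O)$ the infimum of the shares of all sequences of orbit segments ending in $O$. Conjugacies preserve this number.

It is also unchanged if a map is replaced by an iterate, or a semiflow by its time-$T$ map. Indeed, one can fill in a segment, or sample it backwards from its endpoint. Neither operation changes the share, because points close to a fixed point remain close to it for any bounded time.

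Let $z$ be a limit point of the endpoints of the numerical segments in Lemma 2.2. We claim that

$$\Delta_{\Psi_h}(p,q,O)=\vartheta(h) \tag{3}$$

for every sufficiently small open neighborhood $O$ of $z$. The lemma gives the inequality $\le$. Conversely, take segments of share $\vartheta$ and length $I$ ending in $O$. Each enters $M$ after $o(I)$ steps and stays there. The function $\|A_{\psi_h}\|$ is continuous on $M$, and $|\pi x|\ge\delta/2$ on $O$. So (1) yields

$$(1-\vartheta)\log R(-h\mu)+\vartheta\log R(h\nu)\ge0,$$

which means $\vartheta\ge\vartheta(h)$.

Suppose that a homeomorphism $\alpha$ conjugates $\Psi_h^m$ to $\Phi_T$. Then $\alpha(p)$ and $\alpha(q)$ are isolated fixed points of $\Phi_T$, and hence isolated equilibria of $\Phi$. By (3),

$$\vartheta(h)=\Delta_\Phi(\alpha(p),\alpha(q),O')$$

for some element $O'$ of a fixed countable base. The right side ranges over a countable set that does not depend on $h$, $m$, $T$ or $\alpha$. A nonconstant analytic function has countable level sets, and 2 follows. For 3, use the countably many isolated fixed points of the iterates of $\Psi_{h'}$ in the same way. $\square$

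### 2.3 Shadowing

**Definition 2.4** A map $g$ is *shadowing* if for every $\varepsilon>0$ there is $\delta>0$ such that each sequence $(y_i)_{i\ge0}$ with $|y_{i+1}-g(y_i)|\le\delta$ is termwise $\varepsilon$-close to an orbit.

It is *inverse shadowing* if for every $\varepsilon>0$ there is $\delta>0$ with the following property. For each orbit and all continuous maps $\chi_i$ with $\sup|\chi_i-g|\le\delta$, some sequence $y_{i+1}=\chi_i(y_i)$, $i\ge0$, is termwise $\varepsilon$-close to that orbit.

Only forward time is used here. Failure of either property implies failure of its two-sided version in Bielecki and Ombach (2011).

**Theorem 2.5** *If $E$ has a reversing connection, then the maps $\phi_T$, $T>0$, and the maps $\psi_h^m$, $m\ge1$, $0<h<h_0$, are neither shadowing nor inverse shadowing.*

*Proof* Let $g$ be one of these maps. It has an orbit in $V$ going from $p$ to $q$. The local unstable manifold of $q$ contains a point $z$ with $\pi z\neq0$, because its tangent space contains $\ell_q$. Choose $\varepsilon<|\pi z|/2$ so small that:

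- $\|A_g\|\le\varkappa<1$ within $2\varepsilon$ of $p$;
- within $2\varepsilon$ of $q$, the maps $A_g(x)$ preserve and uniformly expand a cone about $\ell_q$.

Given $\delta$, form a $\delta$-pseudo-orbit that rests at $p$ for $I$ steps, follows a finite part of the connecting orbit, and then follows the unstable manifold of $q$ to $z$. The time from leaving $p$ to reaching $z$ does not depend on $I$. By (1), an $\varepsilon$-tracing orbit has $|\pi x|=O(\varkappa^I)$ when the pseudo-orbit reaches $z$. This is impossible for large $I$.

Next, start the connecting orbit so that it spends $I$ steps within $\varepsilon$ of $p$ and, from time $I+I_0$ on, stays within $\varepsilon$ of $q$. Here $I_0$ does not depend on $I$. Let $\chi_i=g$ for all $i$, except that $\chi_{I+I_0-1}=g+\delta e$, where $e$ is a unit vector of $\ell_q$. An $\varepsilon$-tracing sequence satisfies $\pi y_{I+I_0}=\delta e+O(\varkappa^I)$. For large $I$ this vector lies in the expanded cone, so the sequence cannot stay within $2\varepsilon$ of $q$. $\square$

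Both arguments take place in $\operatorname{int}M$, so they are unaffected by compactification.

### 2.4 Slow Motions

We need the following standard consequence of Fenichel (1979, Theorem 9.1).

**Theorem 2.6** *Let $\mathcal X=\mathcal X_0+\lambda\mathcal X_1$ be a smooth vector field, where $\mathcal X_1$ depends smoothly on $\lambda$ and on further parameters. Let $\mathcal Z$ be a manifold of zeros of $\mathcal X_0$ on which $D\mathcal X_0$ has $\operatorname{codim}\mathcal Z$ eigenvalues with negative real part. Define the reduced field by projecting $\mathcal X_1|_{\lambda=0}$ onto $T\mathcal Z$ along the range of $D\mathcal X_0$.*

*Suppose that, for given parameters, the reduced orbit of $x\in\mathcal Z$ tends to a hyperbolic sink $x_\infty$. Then, for small $\lambda>0$ and nearby parameters, a fixed neighborhood of $x$ is attracted by a hyperbolic sink of $\mathcal X$. This sink tends to $x_\infty$ as $\lambda\to0$ and the parameters tend to the given ones.*

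## 3 Learning Process of a Deep Perceptron

Let the activation be a real analytic function of the form

$$\sigma(s)=\sigma'(0)\bigl(s+s^na(s)\bigr),\qquad \sigma'(0)\ne0,\quad a_0:=a(0)\ne0,\quad n\in\{2,3\}. \tag{4}$$

For tanh, arctan and the bipolar sigmoid, $n=3$. For GELU and SiLU, $n=2$. A perceptron with $d$ inputs, hidden widths $m_1,\dots,m_L$ and one output computes

$$F_W(x)=W_{L+1}\,\sigma(W_L\cdots\sigma(W_1x)).$$

Given a learning sequence $(x_j,y_j)\in\mathbb R^d\times\mathbb R$, $j=1,\dots,J$, the criterial function is

$$E(W)=\frac12\sum_j\bigl(F_W(x_j)-y_j\bigr)^2+\frac\lambda2|W|^2,\qquad\lambda>0, \tag{5}$$

where $|W|$ is the Euclidean norm of the vector of all weights.

Let $X$ be the matrix with rows $x_j^\top$. If $X$ has rank $d$, let $\beta=(X^\top X)^{-1}X^\top y$ be the least squares coefficient and $r=X\beta-y$ its residual. Put

$$v=X^\top y,\qquad \kappa_0=\sum_jy_j(v\cdot x_j)^n,\qquad C(w)=a_0\sum_jr_j(w\cdot x_j)^n,\qquad \mathsf T=\nabla^2C(\beta).$$

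**Definition 3.1** The learning sequence is *regular* if $X$ has rank $d$ and the following hold.

- **(R1)** $\kappa_0\ne0$ and $C(\beta)\ne0$.
- **(R2)** $\beta$ is not an eigenvector of $\mathsf T$.
- **(R3)** If $n=3$, then $\mathsf T$ has a negative eigenvalue, and none of its eigenvectors is orthogonal to $\beta$.

**Theorem 3.2** *Let $\sigma$ satisfy (4) and let $L\ge2$.*

*(a) For every regular learning sequence there are $\lambda_0,K>0$ such that (5) has a reversing connection whenever*

$$0<\lambda<\lambda_0,\qquad \min_l m_l\ge K\lambda^{-2/(n-1)}.$$

*Consequently, all conclusions of Theorems 2.3 and 2.5 hold for the learning process and for every explicit Runge–Kutta method.*

*(b) Let $d\ge2$ and $J>d$. Among the learning sequences in which the first coordinate of every $x_j$ equals $1$, the nonregular ones lie in a proper algebraic subset. In particular, the regular ones contain an open dense set of full measure.*

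*Proof* Multiplying all weights by $\sigma'(0)$ and dividing the inputs by it only rescales time and $\lambda$, and it preserves regularity. So we assume $\sigma'(0)=1$.

Replacing $\sigma(s)$ by $-\sigma(-s)$ amounts to changing the signs of $W_1$ and $W_{L+1}$. For $n=2$ it changes the sign of $a_0$. So for $n=2$ we assume $a_0\kappa_0>0$.

A hat will denote a vector normalized to unit length.

**Step 1. Invariant Subspaces.** Fix $k$ with $2\le k<m_1$. Put $\theta_1=k^{-1/2}$ and $\theta_l=m_l^{-1/2}$ for $2\le l\le L$. Let $e_1\in\mathbb R^{m_1}$ have its first $k$ entries equal to $\theta_1$ and the others zero. For $2\le l\le L$ let $e_l\in\mathbb R^{m_l}$ have all entries equal to $\theta_l$, and let $e_{L+1}=1$. Define the subspace $U$ by

$$W_1=e_1w^\top,\qquad W_{l+1}=c_l\,e_{l+1}e_l^\top\quad(l=1,\dots,L).$$

Then $z=(w,c_1,\dots,c_L)$ are orthonormal coordinates on $U$. We write $\Pi=c_1\cdots c_L$. On $U$ the network computes $c_L\sigma_L(\cdots c_1\sigma_1(w\cdot x))$, where

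$$\sigma_l(s)=\frac{\sigma(\theta_ls)}{\theta_l}=s+\lambda b_l\,s^na(\theta_ls),\qquad b_l=\frac{\theta_l^{\,n-1}}{\lambda}. \tag{6}$$

Identify a neuron with its incoming and outgoing weights. Equal neurons of a layer receive equal gradients. A zero neuron receives zero gradient, since $\sigma(0)=0$. Hence every subspace defined by such conditions is invariant, and $U$ is one of them.

For the layer $l$ of the reduced network, put $w_1=w$ and $w_l=c_{l-1}$ for $l\ge2$. Let $u_j$ be the input of this layer on the $j$th example, and let $s_j=w_l\cdot u_j$. Let $D_j$ be the derivative of $\frac12(F_W(x_j)-y_j)^2$ with respect to $c_l\sigma_l(s_j)$. Define

$$S_l=\lambda I+\sum_jD_j\begin{pmatrix}c_l\sigma_l''(s_j)u_ju_j^\top&\sigma_l'(s_j)u_j\\ \sigma_l'(s_j)u_j^\top&0\end{pmatrix},\qquad S_0=\lambda I+\sum_jD_j\begin{pmatrix}0&x_j\\x_j^\top&0\end{pmatrix}, \tag{7}$$

where $S_0$ uses the numbers $D_j$ of the first layer.

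At every point of $U$, the Hessian of $E$ is the orthogonal sum of the Hessian of $E|_U$, copies of $S_0,\dots,S_L$, and a block $\lambda I$. To verify this, choose an orthonormal basis of each $e_l^\perp$. For $l=1$, let each basis vector be supported either on the first $k$ neurons or on the remaining ones. For a basis vector $f$, let $\mathcal Y_f$ be the space of variations

$$\delta W_l=f\,\xi_w^\top e_{l-1}^\top,\qquad \delta W_{l+1}=\xi_c\,e_{l+1}f^\top,$$

where $e_0^\top$ is omitted.

A first-order change of the signal of layer $l$ along $f$ comes only from $\mathcal Y_f$, and $W_{l+1}$ annihilates it. The back-propagated errors are multiples of $e_{l+1}$. So, to second order, this change affects the data term only through the $e_{l+1}$-component of the input to the next layer. To that component it adds

$$\xi_c\,\sigma_l'(s_j)(\xi_w\cdot u_j)+\tfrac12c_l\,\sigma_l''(s_j)(\xi_w\cdot u_j)^2.$$

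If $f$ is supported on the zero neurons, $\sigma_l'$ and $\sigma_l''$ are replaced here by $1$ and $0$. Cross terms vanish by orthogonality. The remaining variations $f'f^\top$, with $f'\perp e_{l+1}$ and $f\perp e_l$, enter only through the weight decay. This proves the decomposition.

We now choose $V$, $U'$ and a matrix $S$.

- If $a_0\kappa_0>0$, let $V$ be the subspace on which neuron $k+1$ of the first layer is zero. Let $f$ be the corresponding coordinate vector, and put $S=S_0$.
- If $a_0\kappa_0<0$, so that $n=3$, let $V$ be the subspace on which neurons $1$ and $2$ of the first layer are equal. Let $f$ be proportional to $(k-1,-1,\dots,-1)$ on the first $k$ neurons and zero elsewhere, and put $S=S_1$.

In both cases $U'=U\oplus\mathcal Y_f$ is invariant and $U'\cap V=U$. On $U$ we have $B=S\oplus\lambda I$, with $S$ acting on $\pi U'$. We study the system

$$\dot z=-\nabla E|_U(z),\qquad \dot\xi=-S(z)\xi,\qquad \ell=[\xi]\in\mathbb{RP}^d, \tag{8}$$

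as a flow in $(z,\ell)$.

**Step 2. The Slow System.** Use the last form of $\sigma_l$ in (6), and regard $\lambda$, $b_l$, $\theta_l$ as independent parameters. For $\lambda=0$ the network is linear, and with $G=X^\top X(\Pi w-\beta)$ we have

$$\dot w=-\Pi G,\qquad \dot c_l=-\frac{\Pi}{c_l}\,G\cdot w,\qquad S=\frac\Pi{c_1}\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}. \tag{9}$$

Since $X^\top X>0$, the manifold of equilibria

$$\mathcal Z=\{c_l>0,\ \Pi w=\beta\}\times\mathbb{RP}^d$$

satisfies the spectral hypothesis of Theorem 2.6. The range of the linearization consists of the right sides of (9) with arbitrary $G\in\mathbb R^d$.

Take $b_1=b$, $b_2=\dots=b_L=0$ and all $\theta_l=0$. The reduced equations are

$$w'=-w-\Pi\bigl(G+b\nabla C(w)\bigr),\qquad c_l'=-c_l-\frac\Pi{c_l}\bigl(G\cdot w+bC(w)\bigr),$$

where $G$ is now determined by tangency to $\mathcal Z$. The differences $c_l^2-c_1^2$ decay at rate $2$.

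On the invariant curve $c_1=\dots=c_L=c$, write $w=\rho\hat\beta$, so that $c^L\rho=|\beta|$. Both $w$ and $w'$ are parallel to $\beta$. Therefore $c^{L-1}(G+b\nabla C(w))=-\Gamma\hat\beta$ for a scalar $\Gamma$. With $\kappa=|\beta|\,C(\hat\beta)\ne0$, Euler's identity for $C$ gives

$$\rho'=-\rho+c\Gamma,\qquad c'=-c+\rho\Gamma+(n-1)b\kappa\rho^{n-1}/c .$$

The condition $\rho'/\rho+Lc'/c=0$ determines $\Gamma$, and we obtain

$$\rho'=\frac{L\rho^n}{c^2+L\rho^2}\bigl(P(\rho)-(n-1)b\kappa\bigr),\qquad P(\rho)=\frac{c^2-\rho^2}{\rho^{n-1}}. \tag{10}$$

The reduced equation for $\xi$ is $\xi'=-\bar S\xi$, where $\bar S$ is the appropriate one of the matrices

$$\bar S_1=I+\begin{pmatrix}b\Pi\nabla^2C(w)&-\Gamma\hat\beta\\-\Gamma\hat\beta^\top&0\end{pmatrix},\qquad \bar S_0=I-\begin{pmatrix}0&\Xi\\ \Xi^\top&0\end{pmatrix},\qquad \Xi=\Gamma\hat\beta+bc^{L-1}\nabla C(w).$$

For $n=3$ we have $\Pi\nabla^2C(w)=\mathsf T$.

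The function $P$ has negative derivative. Its range is $\mathbb R$ for $n=2$ and $(-1,\infty)$ for $n=3$. Put $b_{\max}=1/(2|\kappa|)$ if $n=3$ and $\kappa<0$, and $b_{\max}=\infty$ otherwise. For $0\le b<b_{\max}$, equation (10) has a globally attracting hyperbolic equilibrium, which is analytic in $b$.

Let $Q=\rho/c$ at this equilibrium. Then $\Gamma=Q$ there. If $\kappa>0$, then $Q<1$ for $b>0$. If $\kappa<0$, then $Q\to\infty$ as $b\to b_{\max}$. At the equilibrium, with $\zeta=(w,c)$, the relation $c^2-\rho^2=(n-1)b\kappa\rho^{n-1}$ gives

$$\Xi\cdot\hat\beta=\frac{n/Q-Q}{n-1},\qquad \langle\bar S_1\zeta,\zeta\rangle=(n^2-1)b\kappa\rho^{n-1},\qquad \langle\bar S_0\zeta,\zeta\rangle=-(n+1)b\kappa\rho^{n-1}. \tag{11}$$

We need four facts. In the first three, the matrices are evaluated at the equilibrium.

*(i) The least eigenvalue of $\bar S$ is negative on a nonempty open interval of values of $b$.* The least eigenvalue of $\bar S_0$ is $1-|\Xi|$. By (11) it is negative if $Q<1$ or $Q>n$, which covers both signs of $\kappa$. For $\bar S_1$ with $\kappa<0$, use (11). For $\bar S_1$ with $\kappa>0$, the block $I+b\mathsf T$ has a negative eigenvalue for large $b$, by (R3).

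*(ii) The least eigenvalue of $\bar S$ is simple for all $b\in[0,b_{\max})$.* At $b=0$ both matrices are positive semidefinite, with kernel spanned by $(\hat\beta,1)$. Let $b>0$. By (R2), $\nabla C(\beta)=\mathsf T\beta/(n-1)$ is not parallel to $\beta$. Hence $\Xi\ne0$, which settles the case of $\bar S_0$. If $\bar S=\bar S_1$ had a multiple eigenvalue, it would have an eigenvector $(\xi_w,0)$. Then $\xi_w$ would be an eigenvector of $\mathsf T$ orthogonal to $\beta$, contrary to (R3).

*(iii) Both $\bar S_0$ and $\bar S_1$ are invertible except for isolated values of $b$.* Their determinants are analytic in $b$. For small $b$, the least eigenvalue of either matrix differs from its Rayleigh quotient at $\zeta$ by $O(b^2)$. By (11) it is nonzero for small $b>0$.

*(iv) Except for isolated values of $b$, the reduced orbit starting at $\rho=c$, $\ell=[\hat\beta:1]$ tends to a hyperbolic sink.* Let $\bar\mu(b)$ be the eigenvalue in (ii), and let $\xi(t;b)$ be the solution with $\xi(0;b)=(\hat\beta,1)$. It suffices to show that the line of $\xi$ tends to the eigenline of $\bar\mu(b)$.

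Fix $b_*\in[0,b_{\max})$ and let $b$ range over a small complex disc about $b_*$. The solution of (10), and with it $\bar S(t;b)$, is holomorphic in $b$ and converges exponentially as $t\to\infty$, uniformly on the disc. By (ii), $\bar\mu$ extends holomorphically, and $\exp\bigl(-t(\bar S(\infty;b)-\bar\mu(b))\bigr)$ converges uniformly to the corresponding spectral projection.

Variation of constants and Gronwall's inequality now show that $e^{\bar\mu(b)t}\xi(t;b)$ converges uniformly to a vector of the eigenline. This limit is therefore analytic on $[0,b_{\max})$. For $b=0$ the solution is constant, so the limit is nonzero. Its zeros are thus isolated, which proves (iv).

Fix $b>0$ in the interval of (i), avoiding the exceptional values of (iii) and (iv). Put

$$k=\bigl\lfloor(b\lambda)^{-2/(n-1)}\bigr\rfloor .$$

As $\lambda\to0$ we have $b_1\to b$. The width assumption gives $b_l\le K^{-(n-1)/2}$ for $l\ge2$, and $m_1>k$ if $K$ is large. From now on, limits and $o(1)$ refer to

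$$(\lambda,b_1,b_2,\dots,b_L)\to(0,b,0,\dots,0).$$

In this limit all $\theta_l$ tend to $0$.

**Step 3. Construction of the Connection.** Let $H(z)=\Pi\,v\cdot w$. Near the origin,

$$-\nabla E|_U=-\lambda z+\nabla H(z)+O(|z|^{L+1}),\qquad S=\lambda I-\frac{\Pi}{c_1}\begin{pmatrix}0&v\\v^\top&0\end{pmatrix}+O(|z|^L). \tag{12}$$

When $\sigma_l$ is written as $\sigma(\theta_l\,\cdot)/\theta_l$, the remainders are smooth in $(z,\theta)$ and do not involve $\lambda$.

*The saddle.* Put $\epsilon=\lambda^{1/(L-1)}$ and $z=\epsilon Z$, and use the time $\lambda t$. The system (8) converges in $C^1$ on compact sets, and its first equation becomes $Z'=\nabla H(Z)-Z$. This equation has the equilibrium

$$Z_*=|v|^{-1/(L-1)}(\hat v,1,\dots,1).$$

The radial eigenvalue there is $L-1$, and all others equal $-1$ or $-2$. The ray through $Z_*$ is invariant. Over this ray, the line $\ell_*=[\hat v:1]$ is fixed and attracting.

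Hence (8) has a hyperbolic equilibrium $(p,\ell_p)$ with a one-dimensional unstable manifold, where $p=\epsilon(Z_*+o(1))$ and $\ell_p\to\ell_*$. For every fixed large $K_1$, the outer branch of this manifold reaches $|z|=K_1\epsilon$ with $(\hat z,\ell)\to(\hat Z_*,\ell_*)$.

*Leaving the origin.* Use the coordinates $(|z|,\hat z,\ell)$ and the time $\tau$ given by $d\tau=|z|^{L-1}dt$. By (12),

$$\frac{d}{d\tau}\log|z|=(L+1)H(\hat z)-\lambda|z|^{1-L}+O(|z|). \tag{13}$$

The equations for $(\hat z,\ell)$ do not contain $\lambda$. They are $O(|z|)$-perturbations of a system with a hyperbolic sink at $(\hat Z_*,\ell_*)$. For the limit system (9), the point $(0,\hat Z_*,\ell_*)$ is therefore a hyperbolic saddle. Denote by $\Lambda$ its unique unstable branch in $|z|>0$.

Choose a small neighborhood $\Omega$ of $(\hat Z_*,\ell_*)$ and then a small $\eta>0$, so that the box $\{|z|\le\eta\}\times\Omega$ has two properties. Orbits of (8) cannot leave it through $\partial\Omega$. Every orbit of the limit system with $|z|>0$ that stays in its closure for all $\tau\le0$ lies on $\Lambda$.

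For large $K_1$, the right side of (13) is positive in the box when $|z|\ge K_1\epsilon$. So our branch reaches the face $|z|=\eta$. The $\tau$-time needed for this tends to infinity. Every limit of the exit points therefore has its entire backward orbit in the closed box, and lies on $\Lambda$.

*Reaching the slow manifold.* The system (9) conserves each $|w|^2-c_l^2$, and $\xi=(w,c_1)$ solves its second equation in (8). Hence the set

$$|w|=c_1=\dots=c_L,\qquad \ell=[w:c_1]$$

is invariant. In the polar coordinates it is a submanifold through the saddle, transversal to $|z|=0$. It must therefore contain $\Lambda$.

Along $\Lambda$ the loss decreases from its value at the origin. Thus $|\Pi w|=|w|^{L+1}$ is bounded and, in forward time, bounded away from zero. Every limit point of $z$ is critical, so it satisfies $\Pi w=\beta$. Consequently $\Lambda$ converges to the point of $\mathcal Z$ with $\rho=c$ and $\ell=[\hat\beta:1]$.

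By continuous dependence, the branch from $(p,\ell_p)$ enters any prescribed neighborhood of that point. By (iv) and Theorem 2.6, it converges to a hyperbolic sink $(q,\ell_q)$ of (8), which tends to the sink found in Step 2. Let $\gamma$ be the projection of this branch to $U$.

**Step 4. Transverse Eigenvalues.** At a critical point of $E|_U$, every layer satisfies

$$\lambda w_l+c_l\sum_jD_j\sigma_l'(s_j)u_j=0,\qquad \lambda c_l+\sum_jD_j\sigma_l(s_j)=0. \tag{14}$$

Combining the first identity with (6) and (7), we find that $S_0(q)/\lambda$ and $S_1(q)/\lambda$ tend to the equilibrium values of $\bar S_0$ and $\bar S_1$. So both are invertible, and the least eigenvalue of $S(q)$ is simple and negative.

The remaining blocks are $S_0,\dots,S_L$ at $p$ and $S_2,\dots,S_L$ at $q$. Put $\zeta_l=(w_l,c_l)$ and $\zeta_0=\zeta_1$. By (7) and (14), each of these matrices $S_l/\lambda$ tends to a matrix

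$$I-\begin{pmatrix}0&\omega\\ \omega^\top&0\end{pmatrix},$$

where $\omega=\hat v$ for $l\le1$ and $\omega=1$ for $l\ge2$. The limit is positive semidefinite, and its kernel is spanned by $(\omega,1)$, the limit direction of $\zeta_l$. Only the sign of the one small eigenvalue remains to be found.

From (14),

$$S_l\zeta_l=\sum_jD_j\bigl(c_l\sigma_l''(s_j)s_ju_j,\ \sigma_l'(s_j)s_j-\sigma_l(s_j)\bigr)\qquad(l\ge1),$$

$$S_0\zeta_0=\sum_jD_j\bigl(c_1(1-\sigma_1'(s_j))x_j,\ s_j-\sigma_1(s_j)\bigr).$$

Inserting (6), we get

$$\begin{aligned}\langle S_l\zeta_l,\zeta_l\rangle&=\lambda b_lc_l\sum_jD_js_j^n\bigl((n^2-1)a_0+o(1)\bigr)\qquad(l\ge1),\\ \langle S_0\zeta_0,\zeta_0\rangle&=-\lambda b_1c_1\sum_jD_js_j^n\bigl((n+1)a_0+o(1)\bigr).\end{aligned} \tag{15}$$

Up to a positive factor independent of $j$, the number $D_js_j^n$ equals $-y_j(v\cdot x_j)^n+o(1)$ at $p$ and $r_j(\beta\cdot x_j)^n+o(1)$ at $q$. By (R1), the leading terms in (15) do not cancel. Since $|w_l|$ and $c_l$ are comparable, it follows that

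$$|S_l\hat\zeta_l|=O\bigl(|\langle S_l\hat\zeta_l,\hat\zeta_l\rangle|\bigr).$$

Let $\mu_l$ be the small eigenvalue and $e=\hat\zeta_l+o(1)$ its unit eigenvector. Then

$$\mu_l\langle e,\hat\zeta_l\rangle=\langle e,S_l\hat\zeta_l\rangle=(1+o(1))\langle S_l\hat\zeta_l,\hat\zeta_l\rangle .$$

Thus $\mu_l$ is nonzero and has the sign given by (15). By Step 1, $p$ and $q$ are nondegenerate in the whole weight space.

At $p$, the sign of $\mu_0$ is that of $a_0\kappa_0$, and the sign of $\mu_1$ is the opposite one. By our choice of $S$, the least eigenvalue of $S(p)$ is positive, simple and $o(\lambda)$.

Since $B=S\oplus\lambda I$, we obtain (C2), with the lines $\ell_p,\ell_q$ of Step 3. The point $p$ has index one in $U$, and $S(p)>0$, so it has index one in $U'$. The point $q$ is a sink in $U$. This is (C1), and the branch constructed in Step 3 gives (C3). Part (a) follows for small $\lambda_0$ and large $K$.

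**Step 5. Genericity.** Let the first coordinate of every $x_j$ be $1$, and recall that $X^\top r=0$.

For $n=2$ we get $(\mathsf T\beta)_1=2a_0\sum_jr_j\,\beta\cdot x_j=0$. If $\beta_1\ne0$ and $\beta$ is an eigenvector, then $\mathsf T\beta=0$ and so $C(\beta)=0$. Thus (R2) follows from $\beta_1C(\beta)\ne0$.

For $n=3$ we get $\mathsf T_{11}=0$ in the same way. So $\mathsf T$ is indefinite whenever it is invertible. Thus (R2) and (R3) follow from

$$\det\mathsf T\ne0,\qquad \det(\beta,\mathsf T\beta,\dots,\mathsf T^{d-1}\beta)\ne0. \tag{16}$$

All these quantities are rational functions of the data, and it suffices to show that none vanishes identically. This is clear for $\beta_1$. For $y=(1,0,\dots,0)$ we have $\kappa_0=|x_1|^{2n}\neq0$.

For the others we may take $J=d+1$, because further examples with $y_j=\beta\cdot x_j$ change neither $\beta$ nor $C$. Take inputs in general position, so that $\ker X^\top$ is spanned by a vector $r$ with no zero entry. Put $y=t-r$ with $t\in r^\perp$. Then $X\beta=t$, and the residual is $r$.

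Since $J\ge3$, the polynomial $C(\beta)=a_0\sum_jr_jt_j^n$ is nonzero on $r^\perp$: eliminating $t_J$ produces mixed monomials.

For $n=3$, the form $\mathsf T$ is, up to a nonzero factor, the restriction of $\operatorname{diag}(r_jt_j)$ to $r^\perp$. If all $t_j\ne0$, it is degenerate exactly when $\sum_jr_j/t_j=0$. The forms $t_j$ are pairwise nonproportional on $r^\perp$, so this sum has a pole along $t_1=0$ and does not vanish identically.

Finally, take data with $\det\mathsf T\ne0$ and $\beta\ne0$. Replace each $x_j$ by $Ax_j$, where $A$ is invertible and lower triangular with $A_{11}=1$. The second condition in (16) then says that $\beta$ is a cyclic vector of $A^\top A\,\mathsf T$. Up to a positive factor, $A^\top A$ is an arbitrary positive definite matrix.

There is a $\mathsf T$-orthogonal basis $f_1,\dots,f_d$ in which $\beta$ has no zero coordinate. To find it, pick a nonisotropic $f_1$, not parallel to $\beta$, with $f_1^\top\mathsf T\beta\ne0$. Project $\beta$ to the $\mathsf T$-orthogonal complement of $f_1$, and continue down to dimension one. For suitable $p_i>0$, the matrix $\bigl(\sum_ip_if_if_i^\top\bigr)\mathsf T$ is diagonal in this basis with distinct eigenvalues. Then $\beta$ is cyclic for it, and (b) is proved. $\square$

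## 4 Practical Implications

Theorem 3.2 is consistent with the density of Morse–Smale fields among all gradient fields. It shows that, under its assumptions, the criterial functions of perceptrons lie in the exceptional set.

In the notation of Bielecki and Ombach (2011), for all but countably many $T$ the cascades $\psi_{T/m}^m$ and $\phi_T$ are nonconjugate for every large $m$. For the remaining $T$, part 1 of Theorem 2.3 still excludes conjugacies that tend to the identity as $m\to\infty$.

The invariant $\vartheta(h)$ has a direct meaning. On the plateau near $p$, one neuron dies out or two neurons merge, at an exponential rate. On the plateau near $q$ this process is undone. The length of the first plateau therefore determines the length of the second. Their limiting ratio depends on the step size, and a small change of the initial weights cannot compensate for this.

Two related questions have short answers. The arguments are elementary, and we claim no novelty for them.

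*Remark 1* Removing the weight decay does not restore shadowing. Let $\lambda=0$ and $L\ge2$, with arbitrary widths and data. All points with $W_2=\dots=W_{L+1}=0$ are critical. Let $\Sigma$ be a unit segment of such points, and let $E_*$ be the value of $E$ on it.

By the inequality of Łojasiewicz (1963), $|\nabla E|\ge \mathrm{const}\,|E-E_*|^{\varsigma}$ near $\Sigma$, for some $\varsigma<1$. A piece of trajectory that stays within $\varepsilon$ of $\Sigma$ thus has length $O(\sup|E-E_*|^{1-\varsigma})$, which tends to zero with $\varepsilon$. It cannot trace a pseudo-orbit of $\phi_T$ that drifts along the whole of $\Sigma$.

*Remark 2* Bielecki and Ombach (2011, Sect. 4) ask about inverse shadowing with respect to methods with round-off. Suppose that such a method is the iteration of one map with values in a lattice. Then the answer is negative whenever a fixed point $p$ has a point $z\ne p$ on its unstable manifold, even for Morse–Smale systems.

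Indeed, let $3\varepsilon<|z-p|$. Choose an orbit that reaches $z$ after a stay within $\varepsilon$ of $p$ much longer than the number of lattice points within $2\varepsilon$ of $p$. A rounded orbit that $\varepsilon$-traces it repeats a point during this stay. It then remains within $2\varepsilon$ of $p$ forever and cannot follow the orbit to $z$.

## 5 Concluding Remarks

For the wide, deep perceptrons with small weight decay considered here, the gradient flow and its numerical realizations differ qualitatively for almost all data. The small step sizes of a single method produce uncountably many topological types. The condition on the data can be checked from one linear regression and a few moments.

The result concerns the whole phase portrait and does not say that a typical run is unreliable. A trajectory that converges to a nondegenerate minimum is approximated uniformly in time as $h\to0$. The open sets in Theorem 2.3 may be very small, and $\varepsilon$ and $h_0$ depend on the data, the network and $\lambda$.

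The proof does not cover networks with one hidden layer, narrow networks, biases in the deeper layers, or activations with $\sigma(0)\ne0$. It would be of interest to know for which data their learning processes are Morse–Smale.
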